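# A Short Proof That Herringbone Convolution Is Memory-Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct convolution can save memory by overwriting inputs that it no longer needs, and the saving depends on the order in which the outputs are computed. Gural & Murmann (2019) introduced the herringbone order, and their main theorem states that it minimizes peak activation memory. We give a short, self-contained proof in their setting: square kernels, valid padding, unit stride, and inputs that stay in memory until all their dependent outputs are written. The proof counts the rows and columns that still contain unprocessed pixels. It needs no information about the shape of an optimal set or about when the peak occurs. It also shows that herringbone is optimal at every step, for all kernel sizes and channel depths.

## 1. Introduction

On a device with a few kilobytes of RAM, the storage needed for activations can decide whether a convolutional network fits. Gural & Murmann (2019) reduce this storage by computing each layer in place. Their herringbone strategy repeatedly processes a shortest side of the rectangle of remaining output pixels. Their main theorem (Claim 2 in their paper) says that no direct convolution has a smaller peak. It is stated for odd square kernels, valid padding, unit stride and increasing channel depth, in the memory model recalled in Section 3.2.

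The original proof derives a formula for the peak of herringbone and matches it with an isoperimetric lower bound. That bound rests on reshaping an optimal set of pixels into a connected, orthogonally convex one. Both the formula and the reshaping can be avoided. We compare herringbone with an arbitrary competitor after equally many outputs, and we measure the competitor's remaining pixels by the number of rows and columns they meet.

Our contribution is the resulting proof, given in full in Section 3.3. It covers every rectangular feature map and drops the restrictions to odd kernels and increasing depth. The exact minimum peak follows as a by-product in Section 3.4.

## 2. Related Work

The closest work is the proof of Gural & Murmann (2019), which is the only earlier proof of the theorem that we know. The expression in our Lemma 3.1 appears there for a connected, orthogonally convex set, with $r$ and $c$ the sides of its bounding rectangle. We also keep their idea of bounding $r+c$ through the area $rc$.

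Busoye et al. (2026) found that the published formula for the herringbone peak is too small in one regime and too large in another. They corrected it and extended it to other convolution parameters. They attribute optimality among traversals to Gural & Murmann, and present their general formula as the cost of one traversal. Credit for the corrections recovered in Section 3.4 belongs to them.

Related inequalities are known in combinatorics. Veomett & Radcliffe (2012) use compression to find nested optimal sets for vertex isoperimetry in the $\ell_\infty$ lattice. In the plane, this corresponds to a $3\times3$ kernel on an unbounded image, and their Theorem 2 gives the expression of Lemma 3.1 for compressed sets. Theorem 1.2 of Grynkiewicz & Serra (2010), also proved by compression, gives Lemma 3.1 with $c$ weakened to $|S|/r$.

Our tools are standard, and we do not claim Lemma 3.1 as a new inequality. Splitting a square dilation into a horizontal and a vertical pass is routine in image morphology. Counting occupied rows and columns is a familiar route to the minimum perimeter of a polyomino, which was determined by Harary & Harborth (1976). None of the cited results is used in our proofs.

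## 3. Memory-Optimal Convolutions

Throughout, the layer is a 2D convolution with a $k\times k$ kernel, valid padding and unit stride.

### 3.1. Notation

Put $d=k-1\ge0$. The output has $h$ rows, $w$ columns and $f_{out}$ channels. The input has $h+d$ rows, $w+d$ columns and $f_{in}$ channels. By symmetry, take $h\ge w\ge1$.

Output pixel $p$ reads the input pixels $p+\{0,\dots,d\}^2$, a window extending down and to the right of $p$. A set $S$ of output pixels therefore reads

$$B(S)=S+\{0,\dots,d\}^2 .$$

A *line* is a row or a column.

### 3.2. Assumptions for Memory Optimality

We use the model of Gural & Murmann. The whole input starts in memory, and completed outputs are kept. An input pixel may be released only after every output pixel that reads it has been completely written. Only activations are counted.

Given any method, number the output pixels in order of completion. *Step* $t$ ends when the $t$-th pixel is completed. Let $S$ be the set of $hw-t+1$ pixels that are unprocessed when this step begins. As it writes the last value of the step, the method holds at least

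$$t f_{out}+|B(S)|\,f_{in} \tag{1}$$

activations. This remains true if it interleaves work on several pixels. A method that computes one pixel at a time and releases inputs as soon as allowed never exceeds (1) during step $t$.

### 3.3. Herringbone Strategy

Herringbone computes one pixel at a time and releases inputs as soon as allowed. If the remaining rectangle has at least as many rows as columns, it processes the top row from left to right. Otherwise it processes the left column from top to bottom. The rectangles left after successive lines have sizes

$$(h-1)\times w,\ \ \dots,\ \ (w-1)\times w,\ \ (w-1)\times(w-1),\ \ \dots,\ \ 1\times1,\ \ 0\times1 .$$

Each such size $a\times b$ satisfies

$$a\ge b=w\qquad\text{or}\qquad |a-b|\le1. \tag{2}$$

**Claim 1.** *For a square kernel, valid padding, unit stride and any channel depths, herringbone minimizes (1) at every step. It is therefore memory-optimal under the assumptions of Section 3.2.*

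*Proof.* Fix a step. Let $U$ and $S$ be the unprocessed sets of herringbone and of any other method, so that $|S|=|U|$. We must show that $|B(S)|\ge|B(U)|$.

The set $U$ consists of the last $j\ge1$ pixels of the current line and the $a\times b$ rectangle that this line will leave. Its windows lie in the bottom-right $(a+d)\times(b+d)$ block of the input, apart from $j+d$ pixels in the adjacent line. Since $|U|=ab+j$,

$$|B(U)|\le(a+d)(b+d)+j+d=|U|+d(a+b+1+d). \tag{3}$$

Suppose $S$ meets $r$ rows and $c$ columns. As $c$ is an integer and $c\le w$, condition (2) shows that $c$ is not strictly between $a$ and $b$. Hence

$$rc\ \ge\ |S|\ >\ ab\ \ge\ ab-(a-c)(b-c)\ =\ (a+b-c)\,c .$$

Dividing by $c$ gives $r+c\ge a+b+1$. Lemma 3.1 below and (3) now yield

$$|B(S)|\ge|S|+d(r+c+d)\ge|U|+d(a+b+1+d)\ge|B(U)|. \qquad\square$$

**Lemma 3.1.** *If a nonempty set $S$ of output pixels meets $r$ rows and $c$ columns, then $|B(S)|\ge|S|+d(r+c+d)$.*

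*Proof.* Form $T$ from $S$ by adding the $d$ pixels to the right of each of its pixels. Each of the $r$ occupied rows gains $d$ pixels beyond its rightmost one, so $|T|\ge|S|+dr$. Also, $T$ meets at least $c+d$ columns: the $c$ columns of $S$ and the $d$ columns following the last of them.

Adding the $d$ pixels below each pixel of $T$ produces $B(S)$. Each occupied column gains $d$ pixels beneath its lowest one, so $|B(S)|\ge|T|+d(c+d)$. $\square$

This completes the proof of the theorem.

### 3.4. Peak Debt

The *debt* is the memory in use minus the size of the input. Its optimal value is not needed above, but it is easy to read off. Write $\delta=f_{out}-f_{in}$ and $\rho=d f_{in}$.

**Claim 2.** *In the setting of Claim 1, suppose $\delta>0$ and put $n=\lfloor\rho/\delta\rfloor$. The minimum peak debt over all methods is*

$$D=\begin{cases} f_{out}+(hw-n^2-n-1)\,\delta-(h+w-2n-2)\,\rho, & n<w,\\[2pt] f_{out}+(w-1)\,\delta, & n\ge w.\end{cases} \tag{4}$$

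*Proof.* By Claim 1, it suffices to find the peak of herringbone. Taking $S=U$ in that proof shows that (3) is an equality. Substitute it into (1), with $t=hw-ab-j+1$, and subtract the input size $(h+d)(w+d)f_{in}$. The debt is

$$f_{out}+(hw-ab-j)\,\delta-(h+w-a-b-1)\,\rho .$$

Within a line, this is largest at $j=1$. Passing to the next line, of length $x$, lowers $ab$ by $x$ and $a+b$ by one, so this largest value changes by $x\delta-\rho$. The change is positive exactly when $x>n$, and the line lengths never increase.

If $n<w$, the peak is therefore attained on the last line of length $n+1$, where $(a,b)=(n,n+1)$. If $n\ge w$, it is attained on the first line, where $(a,b)=(h-1,w)$. Substitution gives (4). $\square$

## 4. Implementation Details

The theorem counts stored activations. The shifting method of Gural & Murmann attains this count in a single array. Outputs are appended at the front, and the surviving inputs are kept packed at the back. After each step, the inputs slide back to close any gaps. An array whose length is the maximum of (1) keeps the two regions from overlapping.

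The finished output is returned to row-major order by rotating each cycle of the required permutation once, starting from its least index. All addresses can be computed from the layer dimensions and a constant number of counters.

## 5. Case Study

### 5.1. The MNIST Network

Table 1 evaluates (4) on the three $3\times3$ layers of the network of Gural & Murmann. The values agree with the simulated herringbone peaks reported by Busoye et al. (2026).

*Table 1. Peak debt, in activations.*

| Output size | $f_{in}\to f_{out}$ | 2019 formula | Simulation (Busoye et al.) | Minimum by (4) |
|---|---|---|---|---|
| $12\times12$ | $1\to5$ | 531 | 533 | 533 |
| $10\times10$ | $5\to8$ | 148 | 149 | 149 |
| $8\times8$ | $8\to11$ | 45 | 46 | 46 |

### 5.2. Discussion

Two changes account for the simplification. The first is to count occupied rows and columns. The original proof uses the sides of a bounding rectangle, for which the inequality of Lemma 3.1 fails on scattered sets. It therefore assumes that a minimizer is connected and makes it orthogonally convex by an exchange argument over 16 local configurations. It then cites a staircase description of the boundary and removes corner pixels one at a time. With occupied lines, the inequality holds for every nonempty set, and none of these steps is needed.

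The second change is to compare the two methods at an arbitrary step. The original proof first locates the peak and then argues at the single step with $n^2+1$ pixels remaining. For $n<w$, the peak is in fact attained with $n^2+n+1$ pixels remaining. The published lower bound then falls short of herringbone's cost by $\rho\bmod\delta$, the discrepancy found by Busoye et al. and visible in Table 1. Claim 1 does not depend on the location of the peak, so it also closes this gap.

## 6. Conclusion

For square kernels with valid padding and unit stride, the optimality of herringbone in the model of Gural & Murmann comes from one count. Each row or column that still holds an unprocessed pixel keeps $k-1$ additional input pixels alive. At every step, herringbone leaves the fewest such lines possible and meets the resulting bound exactly.
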